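# A Short Proof of Han's Global Convergence Theorem for Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han proved the global convergence of sequential quadratic programming with a line search on an exact penalty function, allowing summable errors in the search. We give a direct proof that uses no auxiliary lemma. For continuously differentiable data, bounded and uniformly positive definite matrices, and subproblem multipliers bounded by the penalty parameter, every accumulation point is a Kuhn–Tucker point. We also give a short, duality-free proof of Han's second theorem, which secures the multiplier bound for large penalty parameters when the constraints are convex and the feasible set is compact and has a Slater point.

**Key Words.** Nonlinear programming, sequential quadratic programming, global convergence, exact penalty function.

## 1. Introduction

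We are concerned with the problem

$$
\min f(x), \qquad \text{s.t. } g(x)\le 0, \tag{1}
$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are continuously differentiable. The method of Han (Ref. 1) takes its directions from quadratic programs and its stepsizes from a line search on

$$
\theta_r(x)=f(x)+r\,v(x),\qquad v(x)=\sum_{i=1}^m g_i(x)_+, \tag{2}
$$

where $r>0$ and $t_+=\max\{0,t\}$. His main result (Ref. 1, Theorem 3.2) assumes uniform bounds on the matrices and multipliers of these programs. It asserts that an accumulation point $x$ of the iterates is a Kuhn–Tucker point of (1), provided that

$$
S^0(x)=\{p: g(x)+\nabla g(x)^Tp<0\}\ne\emptyset .
$$

The proof uses the formula for the directional derivative of a maximum, a descent theorem, and Daniel's perturbation theorem for quadratic programs (Ref. 2).

The closest later proofs known to us are in two textbooks, which we describe from memory. Both begin with a descent lemma. Sun and Yuan (Ref. 3, Section 12.2) need no condition on $S^0(x)$. They argue by contradiction, distinguish directions that tend to zero from those that do not, and in the second case sum a decrease that must be uniform along a subsequence. Bazaraa, Sherali, and Shetty (Ref. 4, Section 10.4) assume exact searches and bounded iterates, and invoke a convergence theorem for closed algorithmic maps of the kind due to Zangwill (Ref. 5). Modified methods that tolerate infeasible subproblems are analyzed by Burke and Han (Ref. 6).

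Our proof takes all limits before making any estimate. Once the multipliers and matrices converge, the directions converge by an explicit formula. The line-search inequality then holds at the limit with no error term, and one first-order expansion at that point shows that the limiting direction is zero. Thus, we never prove that an iteration decreases $\theta_r$, and we need no uniform remainder estimate, case distinction, perturbation result, or theory of algorithmic maps.

The simplification lies in this arrangement; the ingredients are classical. Passing to the limit in a line search is the idea behind the closedness of the line-search map (Ref. 5), and Han also compares trial points with their limit. The formula for the direction appears in Section 4 of Ref. 1, where it serves to define a dual algorithm. The first-order estimate is the usual one for the $\ell_1$ penalty function (Ref. 3; Ref. 7, Chapter 18).

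Section 2 recalls the algorithm. Section 3 proves Han's main theorem, his theorem for convex constraints, and its corollary. Section 4 records what else the proofs give.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\nabla g(x)$ is the $n\times m$ matrix with columns $\nabla g_i(x)$. Inequalities between vectors hold componentwise.

## 2. Algorithm

For a point $x$ and an $n\times n$ matrix $H$, let $Q(x,H)$ denote the program

$$
\min_p\ \nabla f(x)^Tp+\tfrac12p^THp,\qquad \text{s.t. } g(x)+\nabla g(x)^Tp\le0 .
$$

This program and all hypotheses below depend only on the symmetric part of $H$, so we take all such matrices to be symmetric. A Kuhn–Tucker pair $(p,u)$ of $Q(x,H)$ is then a solution of

$$
\nabla f(x)+Hp+\nabla g(x)u=0, \tag{3a}
$$

$$
g(x)+\nabla g(x)^Tp\le0,\qquad u\ge0, \tag{3b}
$$

$$
u^T\big(g(x)+\nabla g(x)^Tp\big)=0. \tag{3c}
$$

**Algorithm** (Ref. 1). The data are $x^0$, $H_0$, numbers $r,\delta>0$, and numbers $\epsilon_k\ge0$ with $E=\sum_k\epsilon_k<\infty$. Iteration $k$ has three steps.

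*Step 1.* Compute a Kuhn–Tucker point $p^k$ of $Q(x^k,H_k)$. Stop if $p^k=0$.

*Step 2.* Choose $\lambda_k\in[0,\delta]$ so that $x^{k+1}=x^k+\lambda_kp^k$ satisfies

$$
\theta_r(x^{k+1})\le\theta_r(x^k+\lambda p^k)+\epsilon_k\qquad\text{for all }\lambda\in[0,\delta]. \tag{4}
$$

*Step 3.* Choose $H_{k+1}$. □

**Remark 2.1.** For $p=0$, the relations (3) are the Kuhn–Tucker conditions of (1) at $x$. In particular, the algorithm can stop only at a Kuhn–Tucker point of (1).

**Remark 2.2.** If $H$ is positive definite and $Q(x,H)$ is feasible, then $Q(x,H)$ has exactly one Kuhn–Tucker point, namely its minimizer. This is because the objective is strictly convex and coercive and the constraints are affine.

## 3. Global Convergence

The first result is Theorem 3.2 of Ref. 1, without the restriction $S^0(x)\neq\emptyset$.

**Theorem 3.1.** Let $f$ and $g$ be continuously differentiable, and suppose that:

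(i) there are $\alpha,\beta>0$ such that $\alpha\|y\|^2\le y^TH_ky\le\beta\|y\|^2$ for all $k$ and all $y\in R^n$;

(ii) each $Q(x^k,H_k)$ has a Kuhn–Tucker pair whose multiplier $u^k$ satisfies $\|u^k\|_\infty\le r$.

Then, either the algorithm stops at a Kuhn–Tucker point of (1), or every accumulation point of $\{x^k\}$ is a Kuhn–Tucker point of (1).

**Proof.** By Remark 2.1, we may assume that the sequence is infinite. By Remark 2.2, the pair in (ii) is $(p^k,u^k)$. Let $x$ be an accumulation point. By (i) and (ii), there is an infinite index set $K$ along which

$$
(x^k,u^k,H_k)\to(x,u,H),
$$

with $H$ positive definite and $\|u\|_\infty\le r$. Along $K$, the directions

$$
p^k=-H_k^{-1}\big(\nabla f(x^k)+\nabla g(x^k)u^k\big)
$$

therefore converge to some $p$, and (3) holds in the limit. It remains to show that $p=0$.

Fix $\lambda\in[0,\delta]$. Applying (4) at iteration $k$, and with $\lambda=0$ at the later iterations, we get

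$$
\theta_r(x^l)\le\theta_r(x^k+\lambda p^k)+\sum_{i\ge k}\epsilon_i\qquad\text{for } l>k .
$$

Letting $l\to\infty$ and then $k\to\infty$, both in $K$, gives

$$
\theta_r(x)\le\theta_r(x+\lambda p). \tag{5}
$$

Now let $\lambda\downarrow0$. By (3b), $g(x+\lambda p)\le(1-\lambda)g(x)+o(\lambda)$. Taking positive parts and summing gives $v(x+\lambda p)\le(1-\lambda)v(x)+o(\lambda)$. Hence, by (5),

$$
0\le\theta_r(x+\lambda p)-\theta_r(x)\le\lambda\big(\nabla f(x)^Tp-r\,v(x)\big)+o(\lambda).
$$

Dividing by $\lambda$ yields the first inequality in

$$
r\,v(x)\le\nabla f(x)^Tp=u^Tg(x)-p^THp\le r\,v(x)-p^THp .
$$

The equality is (3a) multiplied by $p^T$ and combined with (3c). The last inequality holds because $0\le u_i\le r$. Thus, $p^THp\le0$, and $p=0$. □

The next result contains Theorem 3.3 of Ref. 1. The proof there rests on a saddle-point theorem, Dorn's duality theorem, a theorem on convex level sets, and an induction. We use two standard devices instead: contraction toward a Slater point, as in Robinson (Ref. 8), and testing the multiplier against that point, as in Lemma 3.3 of Ref. 1. Completing a square takes the place of duality.

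**Theorem 3.2.** Let $f$ and $g$ be continuously differentiable, and suppose that:

(i) $f$ is bounded below;

(ii) each $g_i$ is convex;

(iii) $X=\{x:g(x)\le0\}$ is compact, and $g(\hat x)<0$ for some $\hat x$;

(iv) the matrices $H_k$ satisfy condition (i) of Theorem 3.1.

Then, for each $x^0$, there is an $\bar r\ge1$ such that, for every $r\ge\bar r$, the algorithm is well defined, its iterates are bounded, and the conclusion of Theorem 3.1 holds.

**Proof.** Choose $\eta>0$ with $g_i(\hat x)\le-\eta$ for all $i$. By convexity, for every $x$, the vector $q=\hat x-x$ satisfies

$$
g_i(x)+\nabla g_i(x)^Tq\le-\eta,\qquad i=1,\dots,m. \tag{6}
$$

Every subproblem is therefore feasible, and the algorithm is well defined.

Let $r\ge1$. From (4) with $\lambda=0$, we have $\theta_r(x^k)\le\theta_r(x^0)+E$. Hence,

$$
v(x^k)\le c,\qquad\text{where } c=v(x^0)+f(x^0)-\inf f+E .
$$

If $v(x)\le c$ and $t=\eta/(\eta+c)$, then

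$$
g_i\big(\hat x+t(x-\hat x)\big)\le tc-(1-t)\eta=0\qquad\text{for all } i,
$$

so $t\|x-\hat x\|\le\operatorname{diam}X$. All iterates thus lie in the closed ball $B$ with center $\hat x$ and radius $\rho=(1+c/\eta)\operatorname{diam}X$. Neither $B$ nor

$$
M=\max_{x\in B}\|\nabla f(x)\|+\beta\rho
$$

depends on $r$.

Let $(p,u)$ be a Kuhn–Tucker pair of $Q(x,H)$, where $x=x^k$ and $H=H_k$, and put $d=q-p$. Using (6), (3c), and (3a), in that order, we obtain

$$
\begin{aligned}
\eta\|u\|_1&\le-u^T\big(g(x)+\nabla g(x)^Tq\big)=-u^T\nabla g(x)^Td\\
&=\big(\nabla f(x)+Hq\big)^Td-d^THd\\
&\le M\|d\|-\alpha\|d\|^2\le M^2/(4\alpha).
\end{aligned} \tag{7}
$$

Theorem 3.1 therefore applies whenever $r\ge\bar r=\max\{1,\ M^2/(4\alpha\eta)\}$. □

Han's corollary follows at once.

**Corollary 3.1.** Under the assumptions of Theorem 3.2, let $f$ be strictly convex and let $r\ge\bar r$. Then, the iterates stop at, or converge to, the unique solution of (1).

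**Proof.** Every Kuhn–Tucker point of this convex program is a minimizer, and there is at most one minimizer. An infinite sequence of iterates is thus bounded and has that minimizer as its only accumulation point. □

## 4. Conclusions

Three observations follow from the proofs.

(i) To show that a given accumulation point is a Kuhn–Tucker point, the proof of Theorem 3.1 needs the bounds on $H_k$ and $u^k$ only along one subsequence converging to that point. The other iterations enter only through $\theta_r(x^{k+1})\le\theta_r(x^k)+\epsilon_k$.

(ii) Theorem 3.1 also covers equality constraints. Write $h(x)=0$ as $h(x)\le0$ and $-h(x)\le0$. The subproblem is unchanged, the penalty term is $r|h(x)|$, and a multiplier $w$ splits into $w_+$ and $(-w)_+$ with the same bound. This reduction is unavailable under Han's hypothesis, since such a pair of inequalities makes $S^0(x)$ empty.

(iii) Assumption (i) of Theorem 3.2 can be dropped, at the cost of a short induction. This admits, for example, linear objectives. Take $c=v(x^0)+1$, and define $\rho$, $B$, and $M$ from this $c$ as before. Let $B'$ be the closed ball with center $\hat x$ and radius $\rho+\delta(\rho+M/\alpha)$, and let

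$$
r\ge\max\Big\{1,\ M^2/(4\alpha\eta),\ f(x^0)-\min_{B'}f+E\Big\}.
$$

Suppose that $v(x^k)\le c$, as is true for $k=0$. Then, $x^k\in B$, and (7) holds at iteration $k$. Its left-hand side is nonnegative, so $\|d\|\le M/\alpha$. Hence, $\|p^k\|\le\rho+M/\alpha$ and $x^{k+1}\in B'$. It follows that

$$
r\,v(x^{k+1})\le\theta_r(x^0)+E-f(x^{k+1})\le r\,v(x^0)+r=rc .
$$

By induction, all iterates lie in $B$, (7) holds at every iteration, and Theorem 3.1 applies.
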